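# Robust Failure-Aware Placement Is as Hard as Sparse Constraint Satisfaction

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the RobustFAP problem of Korupolu and Rajaraman, identical tasks are spread over weighted failure domains, and an adversary then disables domains of bounded total weight. The aim is to lose as few tasks as possible. They showed that the problem is co-NP-hard and lies in $\Sigma_2$, gave a PTAS with exponent about $\ln(1/\varepsilon)/\varepsilon$, and asked for more practical schemes. We study how far these results can be improved.

We first show that RobustFAP is $\Sigma_2$-complete, even without capacities. Our main result relates the problem, on unary inputs, to binary constraint satisfaction (2-CSP). A 2-CSP with $k$ constraints reduces to deciding whether the loss can be held to $F=O(k\log k)$. Conversely, that question has a fixed-parameter Turing reduction to 2-CSP with $O(F\log^4F)$ constraints. The optimal running-time exponents of the two problems therefore agree up to polylogarithmic factors, with no complexity assumption.

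It follows that RobustFAP has no FPTAS unless P = NP, and no efficient PTAS unless FPT = W[1]. The exponent of any $(1+\varepsilon)$-approximation is at least that of 2-CSP with $\lceil1/\varepsilon\rceil$ constraints, divided by $O(\log^2(1/\varepsilon))$. These limits on approximation also hold for all-or-nothing placement, and for relative-error guarantees under probabilistic failures. On the positive side, we give a PTAS for RobustFAP with exponent $1/\varepsilon+O(1)$.

## 1. Introduction

A data center scheduler decides how many tasks of a job will share the fate of each machine, rack or power supply. These components differ in size and reliability, so an even spread need not be the safest one. Korupolu and Rajaraman [15] formalized this decision as *failure-aware placement*.

Their work leaves two gaps for the basic adversarial problem. Its complexity lies somewhere between co-NP-hardness and membership in $\Sigma_2$. Its approximation scheme has a stated running time of $O(n^{(3+\ln(1/\varepsilon))/\varepsilon})$ on $n$ domains, and they list this cost among their open problems.

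There is reason to hope for a much faster scheme. The adversary solves a knapsack problem, which has an FPTAS, and the fully fractional game is solved by max-min fairness. We show that integrality alone lets the problem simulate arbitrary constraints, at a price of only logarithmically many lost tasks per constraint.

### 1.1 Problem Setup

An instance $I$ has a set $\mathcal F$ of $n$ domains, a budget $W$ and a number of tasks $N$. Domain $i$ has weight $w_i$ and capacity $C_i$. All these numbers are positive integers. For any vector $x$ we write $x(S)=\sum_{i\in S}x_i$.

A *placement* is an integer vector $P$ with $0\le P(i)\le C_i$ and $P(\mathcal F)\ge N$. Domain $i$ is *full* if $P(i)=C_i$. A set $S$ is *affordable* if $w(S)\le W$. The *loss* of $P$ is the maximum of $P(S)$ over affordable sets.

**Definition 1** (Adversarial placement [15]). *RobustFAP asks for a placement of minimum loss. Its decision version asks whether the loss can be at most a given failure bound $F$. AllOrNoneRobustFAP also requires every domain to be full or empty.*

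In RobustFAP surplus tasks can be discarded, so requiring exactly $N$ tasks gives the same problem. An instance is *uncapacitated* if every $C_i$ equals $N$. It is *unary* if all its numbers are written in unary.

**Definition 2** (2-CSP). *An instance has variables over an alphabet of size $q$, and $k$ constraints. Each constraint lists the allowed value pairs for two distinct variables. The question is whether some assignment satisfies all constraints.*

### 1.2 Overview of results and techniques

**Exact placement.** We begin by closing the first gap.

**Theorem 1.** *With numbers in binary, the decision version of RobustFAP is $\Sigma_2$-complete, even for uncapacitated instances. (Section 2)*

**Equivalence with sparse constraint satisfaction.** Our main result is a pair of reductions.

**Theorem 2.** *A 2-CSP with $k\ge2$ constraints can be transformed in polynomial time into an equivalent unary, uncapacitated instance of RobustFAP with $F=O(k\log k)$. It can likewise be transformed into a unary instance of AllOrNoneRobustFAP with $F=O(k\log k)$. (Section 3)*

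**Theorem 3.** *There is a computable function $f$ such that unary RobustFAP with failure bound $F\ge2$ can be decided in time $f(F)|I|^{O(1)}$, given an oracle for 2-CSP. Each query has $O(F\log^4F)$ constraints and alphabet size $|I|^{O(1)}$. (Section 4)*

For Theorem 2, we represent variables by capacities, and constraints by triples of capacities that sum to $F+1$. A short range of capacities creates many unintended triples. We make those triples too heavy for the adversary by adding quadratic terms to the weights. This protects only very regular patterns of constraints, so we route an arbitrary pattern through a regular one.

For Theorem 3, we certify a good placement by approximate values of a near-linear number of short sums.

Let $\alpha(k)$ be the infimum of all $a\ge1$ such that 2-CSP with at most $k$ constraints is solvable in time $O(q^a)$. Let $\beta(F)$ be the infimum of all $b\ge1$ such that unary RobustFAP with failure bound at most $F$ is decidable in time $O(|I|^b)$. The constants in these two running times may depend on $k$ and $F$. The next theorem is unconditional.

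**Theorem 4.** *$\Omega(\alpha(F)/\log^2F)\le\beta(F)\le O(\alpha(F)\log^5F)$. (Section 5)*

**Approximation schemes.** Write $t=\lceil1/\varepsilon\rceil$, where $0<\varepsilon<1$.

**Theorem 5.** *The following hold for $(1+\varepsilon)$-approximation of unary uncapacitated RobustFAP and of unary AllOrNoneRobustFAP, for every computable $f$. (Section 5)*

*(a) Time polynomial in $|I|$ and $t$ implies P = NP.*

*(b) Time $f(t)|I|^{O(1)}$ implies FPT = W[1].*

*(c) Time $O(|I|^b)$ for a fixed $\varepsilon$, with $b\ge1$, implies $b=\Omega(\alpha(t)/\log^2t)$.*

*(d) Time $f(t)|I|^{o(t/\log^2t)}$ contradicts the Exponential Time Hypothesis (ETH).*

A recent preprint [21] announces a refutation of ETH, which we have not verified. If it is correct, part (d) is vacuous. Parts (a)–(c) and Theorems 1–4 do not use ETH, and Theorem 3 transfers faster algorithms for sparse 2-CSP to exact unary placement.

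We also remove the logarithm from the exponent in [15].

**Theorem 6.** *RobustFAP, with numbers in binary, has a $(1+\varepsilon)$-approximation running in time $(n+1)^{t+1}\,\mathrm{poly}(|I|,t)$. (Section 4)*

**Probabilistic failures.** In ProbFAP [15], domain $i$ fails independently with probability $p_i$. Let $\pi^*$ be the least achievable probability of losing more than $F$ tasks. The scheme of [15] relaxes $F$ to $(1+\varepsilon)F$ and has additive error in the probability. When failures are rare, one would prefer relative error.

**Theorem 7.** *Statements (a)–(d) of Theorem 5 also hold for any algorithm for ProbFAP whose placement loses more than $(1+\varepsilon)F$ tasks with probability at most $2^n\pi^*$. (Section 5)*

Section 2 develops two basic tools and proves Theorem 1. Section 3 gives the main reduction, Section 4 the upper bounds, and Section 5 the consequences. Section 6 lists what remains open.

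### 1.3 Related work

We know of no earlier lower bound for RobustFAP beyond co-NP-hardness. For AllOrNoneRobustFAP, [15] proves $\Sigma_2$-completeness, and NP-hardness with unary weights.

**Bilevel knapsack and interdiction.** Caprara et al. [5] proved several bilevel knapsack problems $\Sigma_2$-complete. Grüne and Wulf [9] did the same for hitting all solutions of a subset sum instance with few items. With capacities, Theorem 1 is a short step from their result, and our proof uses their idea of protecting elements by replication. Removing the capacities needs a separate argument.

**Lower bounds for approximation schemes.** Kulik and Shachnai [16] and Jansen, Land and Land [11] proved conditional lower bounds for two-dimensional knapsack. Doron-Arad, Kulik and Manurangsi [7] reduce constraint satisfaction to multidimensional knapsack. Those problems have several explicit packing constraints in which to encode an instance. An uncapacitated placement instance has only one number per domain.

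**Sources of the techniques.** Using squares to exclude unwanted additive triples goes back to Behrend [2], and our quadratic heights resemble Strassen's degenerations [19]. Our routing uses the Beneš network [3, 20]. Lemma 8 is the barycentric spanner argument of Awerbuch and Kleinberg [1]. Kane, Lovett and Moran [12] showed that few sparse linear tests can determine the signs of many others. Random splitting of knapsack items appears in [4, 6]. Approximate separation by a knapsack algorithm comes from Karmarkar and Karp [13].

## 2. Hardness of exact placement

### 2.1 Offset instances

In all our hard instances, weights are almost proportional to capacities. An *offset instance* is specified by a failure bound $F$, a slack $K\ge0$, capacities $1\le C_i\le F$, and integer offsets $o_i$ with $|o_i|\le X$, where $X\ge1$. Its other parameters are
$$M=X(F+2),\qquad w_i=MC_i+o_i,\qquad W=M(F+1)-1,\qquad N=C(\mathcal F)-K .$$
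Call a set $S$ *critical* if $C(S)=F+1$ and $o(S)<0$.

**Lemma 1.** *A set $S$ is affordable if and only if $C(S)\le F$ or $S$ is critical. Hence a placement has loss at most $F$ if and only if every critical set contains a domain that is not full.*

*Proof.* We have $|o(S)|\le X\,C(S)$. If $C(S)\le F$, then $w(S)\le(M+X)F\le W$. If $C(S)\ge F+2$, then $w(S)\ge(M-X)(F+2)=W+1$. If $C(S)=F+1$, then $w(S)=W+1+o(S)$. □

### 2.2 Removing capacities

**Lemma 2.** *An offset instance of RobustFAP with $F=2^\ell$, $\ell\ge1$, can be transformed into an equivalent uncapacitated instance with the same $F$. The time is polynomial in $n,K,\ell,\log X$, and the new numbers are bounded by a polynomial in $n,K,F,X$.*

*Proof.* Let $R=\ell(K+n+2)$. For each $0\le s<\ell$, add $R$ *bundles* of type $s$. Such a bundle consists of new domains, called *fillers*, with capacities
$$2^s,\ 2^s,\ 2^{s+1},\ \dots,\ 2^{\ell-1}.$$
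These sum to $F$. Give each filler offset $FX$. Keep $K$, and recompute $M,w,W,N$ with the new offset bound $FX$.

A set of capacity $F+1$ that contains a filler has offset at least $FX-FX=0$. So the critical sets are unchanged. If the original is a yes-instance, then so is the new one: make every filler full.

Now drop the capacity constraints, keeping $C_i$ as notation. Let $P$ be a placement of loss at most $F$, and put $d(i)=P(i)-C_i$. The sum of $d$ over all domains is at least $-K$. By Lemma 1,
$$d(S)\le0\quad\text{whenever } C(S)=F. \tag{1}$$
In particular, (1) holds for every bundle, so the original domains hold at least the original number of tasks.

Let $e$ be the maximum of $d$ over the original domains. If $e\le0$, the restriction of $P$ respects the original capacities. It leaves some domain of each critical set non-full, so it solves the original instance.

Suppose instead that $e\ge1$. The sum of $d$ over all fillers is at least $-(K+n)e$. Set
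$$\eta=\frac{(K+n)e}{R-\ell},\qquad\text{so that}\quad \ell\eta<e.$$
For each $s$, mark one filler of capacity $2^s$ with largest $d$. Let $\mu_s$ be the largest value of $d$ on the unmarked fillers of that capacity.

At least $R-\ell$ bundles of type $s$ have no marked filler. Since every bundle has nonpositive $d$-sum, one of these has $d$-sum at least $-\eta$. This gives the lower bound in
$$-\eta\le 2\mu_s+\mu_{s+1}+\dots+\mu_{\ell-1}\le0 .$$
The upper bound follows from (1), because for each $s'$ there are two fillers of capacity $2^{s'}$ with $d\ge\mu_{s'}$.

Let $\sigma_s=\mu_s+\dots+\mu_{\ell-1}$ and $\sigma_\ell=0$. The display says that $2\sigma_s-\sigma_{s+1}\in[-\eta,0]$. Downward induction gives $\sigma_s\in[-\eta,0]$, and hence $\mu_s=\sigma_s-\sigma_{s+1}\ge-\eta$.

Take an original domain $i$ with $d(i)=e$, together with the marked fillers for the binary expansion of $F-C_i$. This set has capacity $F$ and $d$-sum at least $e-\ell\eta>0$, contradicting (1). □

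### 2.3 $\Sigma_2$-completeness of RobustFAP

**Proof of Theorem 1:** Membership is immediate from the definition. For hardness, take a 3-CNF formula $\psi(x,y)$ with $x=(x_1,\dots,x_K)$. It is $\Sigma_2$-complete to decide whether some assignment to $x$ leaves $\psi$ unsatisfiable [18].

We build an offset instance with slack $K$ and all offsets $-1$. By Lemma 1, it is a yes-instance exactly when some set $Z$ of at most $K$ domains meets every set of capacity $F+1$.

We first specify the *ordinary* domains. Their capacities have one digit for each variable, and a clause digit and a guard digit for each clause.

- A literal has 1 in the digit of its variable and in the clause digit of each clause containing it.
- For each clause and each $s\in\{0,1,2\}$, a padding domain has $s$ in that clause digit and 1 in its guard digit.

There is one copy of each literal $x_i,\bar x_i$, and there are $K+1$ copies of every other ordinary domain. Choose a base larger than 3 and than the sum of all their digits, so that no carries occur.

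Let $T$ have 3 in the clause digits and 1 in all other digits. An ordinary set of capacity $T$ consists of a satisfying assignment with its padding, and every satisfying assignment arises this way. The only ordinary set of capacity $T_i=C_{x_i}+C_{\bar x_i}$ is $\{x_i,\bar x_i\}$.

Let $F$ be the least power of two exceeding both $2T$ and twice the total ordinary capacity. Add $K+1$ *special* domains of capacity $F+1-T$, and $K+1$ of capacity $F+1-T_i$ for each $i$. Every set of capacity $F+1$ contains exactly one special domain.

A set $Z$ of size at most $K$ misses a copy of every replicated domain. To succeed it must therefore meet each pair $\{x_i,\bar x_i\}$. It then consists of exactly one literal from each pair. The other $K$ literals form an assignment to $x$, and $Z$ succeeds exactly when this assignment has no satisfying extension. Lemma 2 now removes the capacities. □

## 3. From constraint satisfaction to placement

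### 3.1 Sum systems and layouts

A *sum system* has variables $v$, each with a nonempty finite list $D_v\subset\mathbb Z$, and a family of *equations*. Each equation is a set of three variables, and every variable occurs in some equation. A *solution* chooses $x_v\in D_v$ so that $x(e)=0$ for every equation $e$.

**Lemma 3.** *A 2-CSP with $k$ constraints, each allowing at least one pair, can be transformed in polynomial time into an equivalent sum system with $k$ equations and list entries of absolute value $(kq)^{O(1)}$.*

*Proof.* Discard unconstrained variables. Rename values so that the remaining variables have disjoint alphabets within $\{1,\dots,Q\}$, where $Q=2kq$. Let $s(a)=a+(2Q+1)a^2$. The number $s(a)+s(b)$ determines $a+b$ and $a^2+b^2$, and hence $\{a,b\}$.

Give each variable the image of its alphabet under $s$ as its list. For a constraint on $u,v$, add a variable $z$ whose list consists of $-s(a)-s(b)$ for the allowed pairs $(a,b)$. Add the equation $\{u,v,z\}$. □

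**Definition 3** (Layout). *A layout of width $\Lambda$ gives the variables distinct integer labels $j(v)\in[-\Lambda,\Lambda]$ and integer heights $h(v)$ such that:*

*(i) every equation has label sum zero and height sum zero;*

*(ii) every other multiset of three variables with label sum zero has positive height sum.*

Labels will determine capacities, and heights will be added to offsets.

### 3.2 From layouts to placements

**Lemma 4.** *A sum system with a layout of width $\Lambda$ can be transformed into an equivalent offset instance of either RobustFAP or AllOrNoneRobustFAP, in which $F=O(\Lambda)$ is a power of two. The time and all numbers are polynomial in the unary size of the system and layout.*

*Proof.* Let $B\ge1$ bound the absolute values of the list entries. Replace $D_v$ by $D'_v=D_v+3B\,h(v)$. By (i), this preserves solvability. By (i) and (ii), every solution $y$ of the shifted system satisfies
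$$y_u+y_v+y_z\ge0\quad\text{whenever } j(u)+j(v)+j(z)=0. \tag{2}$$

Let $m_v$ be the number of equations containing $v$, let $a_v=\min D'_v$, and put $K_0=-\sum_vm_va_v$. Every choice $y$ from the shifted lists satisfies
$$\sum_v m_v(y_v-a_v)=K_0+\sum_e y(e). \tag{3}$$
If $K_0<0$ there is no solution, and we output a fixed no-instance. Assume $K_0\ge0$.

*Construction.* Let $\ell$ be the least odd integer with $L=(2^\ell+1)/3>4\Lambda$. Set $F=2^\ell=3L-1$. Each variable $v$ has a class of domains, all of capacity $L+j(v)$. Capacities lie strictly between $3L/4$ and $5L/4$. Thus a set has capacity $F+1$ exactly when it consists of three domains whose labels sum to zero.

Let $\kappa_v$ be the fewest tasks given up by leaving a domain of class $v$ non-full. This is 1 in RobustFAP and $L+j(v)$ in AllOrNoneRobustFAP. Put
$$Z=FK_0+1,\qquad \rho_v=\lceil Z/\kappa_v\rceil,\qquad K=(Z+F)K_0.$$
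Then $Z\le\rho_v\kappa_v\le Z+F$ and $K<Z(K_0+1)$.

For consecutive entries $a<a^+$ of $D'_v$, put $\rho_vm_v(a^+-a)$ domains of offset $a$ in class $v$. Add $K+1$ domains of offset $\max D'_v$. For every $a\in D'_v$, the class then has exactly $\rho_vm_v(a-a_v)$ domains of offset below $a$.

*From a solution to a placement.* Given a solution $y$, start with all domains full. Remove $\kappa_v$ tasks from each domain of class $v$ whose offset is below $y_v$. By (3), at most $(Z+F)K_0=K$ tasks are removed. By (2), no critical set remains full. The loss is at most $F$ by Lemma 1.

*From a placement to a solution.* Take a placement of loss at most $F$. At most $K$ domains are non-full, so every class has a full domain. Let $y_v$ be the least offset of a full domain in class $v$. Counting the tasks given up yields
$$Z\sum_vm_v(y_v-a_v)\le K<Z(K_0+1).$$
By (3) and integrality, $\sum_ey(e)\le0$.

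Each equation $e$ involves three different classes. It therefore gives three full domains of total capacity $F+1$ and total offset $y(e)$. This set is not critical, so $y(e)\ge0$. Hence $y(e)=0$ for all $e$. □

### 3.3 Routing with three translations

It remains to find narrow layouts. We start with $k$ equations that share no variables. For $1\le a\le k$, take the (label, height) pairs
$$p^{a,1}=(7a+1,\ a^2),\qquad p^{a,2}=(7a+2,\ a^2),\qquad p^{a,3}=(-14a-3,\ -2a^2). \tag{4}$$
Let $A_0$ be the set of these $3k$ points.

Their labels are congruent to 1, 2 and 4 modulo 7. The only multiset of three such residues with sum divisible by 7 is $\{1,2,4\}$. So a triple with label sum zero has the form $p^{a,1},p^{b,2},p^{c,3}$ with $a+b=2c$. Its height sum is $(a-b)^2/2$, which is positive unless $a=b=c$. Thus (4) is a layout.

We must now force different occurrences of a variable to agree. A *configuration* is a finite subset of $\mathbb Z^2$ whose points have distinct first coordinates. A *move* is a map $f$ from one configuration onto another such that $f(p)-p$ takes at most three values. A move may merge points.

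We use the following property of the Beneš network [3, 20]. Every permutation of $\{0,\dots,2^\ell-1\}$ can be written, in polynomial time, as a product of $2\ell-1$ permutations, each of which alters only one fixed bit position.

**Lemma 5.** *Let $k\ge2$. For any coloring of $A_0$, one can find in polynomial time $r=O(\log k)$ moves $f_i:A_i\to A_{i+1}$, $0\le i<r$, such that two points of $A_0$ have the same image in $A_r$ exactly when they have the same color. All points used satisfy $|p_1|\le52k$ and $|p_2|\le3k^2$.*

*Proof.* Let $2^\ell$ be the least power of two above $26k$. We proceed in four phases.

1. Translate by $(17k,2k^2)$. All points now lie in $[0,2^\ell)\times[0,3k^2]$.
2. For each bit $b$, subtract $(0,2^b)$ from the points whose second coordinate has that bit set. After $O(\log k)$ moves, all second coordinates are zero.
3. Choose a permutation of $\{0,\dots,2^\ell-1\}$ that sends each color class onto an interval, and apply its Beneš factors. A factor for bit $b$ changes first coordinates by $0$ or $\pm2^b$, so it is a move.
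4. For each bit $b$, subtract $(2^b,0)$ from the points whose distance to the left end of their interval has that bit set.

In the last phase points stay within their intervals, and each interval collapses to its left end. □

### 3.4 Layouts of near-linear width

**Lemma 6.** *A sum system with $k\ge2$ equations can be transformed in polynomial time into an equivalent sum system with a layout of width $O(k\log k)$ and heights of absolute value $k^{O(1)}$. The largest absolute value of a list entry does not grow.*

*Proof.* Color $p^{a,1},p^{a,2},p^{a,3}$ with the three variables of the $a$th equation, and apply Lemma 5. Each point $p$ of each $A_i$ inherits a well-defined color $\chi(p)$.

Index the displacements of $f_i$ by *tracks* $\tau\in\{1,3,5\}$, and call them $g^{i,\tau}$. A point $p\in A_i$ has track $\tau$ if $f_i(p)=p+g^{i,\tau}$.

*Variables.* Let $\Gamma=4k^2$. The table gives the new variables, with labels that for now are vectors. The first row ranges over $0\le i\le r$ and $p\in A_i$. The other rows have $i<r$. In the second row, $p\in A_i$ and $\tau$ is its track. In the last two rows, $\tau$ ranges over the tracks used by $f_i$.

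| Variable | List | Label | Height |
|---|---|---|---|
| $u_{i,p}$ | $D_{\chi(p)}$ | $(0,\ 2i,\ p_1)$ | $\Gamma(2i)^2+p_2$ |
| $\bar u_{i,p}$ | $-D_{\chi(p)}$ | $(\tau,\ 2i+1,\ -p_1)$ | $\Gamma(2i+1)^2-p_2$ |
| $z_{i,\tau}$ | $\{0\}$ | $(-\tau,\ -4i-1,\ 0)$ | $-\Gamma\big((2i)^2+(2i+1)^2\big)$ |
| $z'_{i,\tau}$ | $\{0\}$ | $(-\tau,\ -4i-3,\ -g^{i,\tau}_1)$ | $-\Gamma\big((2i+1)^2+(2i+2)^2\big)-g^{i,\tau}_2$ |

*Equations.* For each $a$, include $\{u_{0,p^{a,1}},u_{0,p^{a,2}},u_{0,p^{a,3}}\}$. For each $i<r$ and each $p\in A_i$ with track $\tau$, include
$$\{u_{i,p},\ \bar u_{i,p},\ z_{i,\tau}\}\qquad\text{and}\qquad\{u_{i+1,f_i(p)},\ \bar u_{i,p},\ z'_{i,\tau}\}. \tag{5}$$
These say that $u_{i,p}$ and $u_{i+1,f_i(p)}$ have the same value and that $\bar u_{i,p}$ has its negative. By Lemma 5, they force exactly the variables $u_{0,p}$ of equal color to agree. So the new system is equivalent to the old one. Condition (i) of Definition 3 follows by adding entries of the table.

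*Condition (ii).* Take three variables, with repetition allowed, whose vector labels sum to zero. Every first coordinate is zero or odd. Hence either all three are zero, or they are $0,\tau,-\tau$.

In the first case the second coordinates are nonnegative, so all three variables have the form $u_{0,p}$. Condition (ii) then holds because (4) is a layout.

In the second case the triple consists of $u_{i',p'}$, $\bar u_{i,p}$, and a variable from the last two rows whose track $\tau$ is that of $p$. Put $a=2i'$ and $b=2i+1$. The third variable has second coordinate $-(a+b)$. There are three possibilities.

- If $i'=i$, the third variable is $z_{i,\tau}$ and $p'_1=p_1$. Since $A_i$ is a configuration, $p'=p$. The triple is the first equation in (5).
- If $i'=i+1$, the third variable is $z'_{i,\tau}$ and $p'_1=p_1+g^{i,\tau}_1$. Hence $p'=f_i(p)$. The triple is the second equation in (5).
- Otherwise $|a-b|\ge3$. The terms involving $\Gamma$ sum to
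$$\Gamma\Big(a^2+b^2-\frac{(a+b)^2+1}{2}\Big)=\Gamma\,\frac{(a-b)^2-1}{2}\ge16k^2.$$
The other terms have total absolute value at most $3k^2+3k^2+6k^2$. The height sum is positive.

*Integer labels.* Replace each label $(\lambda_1,\lambda_2,\lambda_3)$ by $\lambda_1+16\lambda_2+192r\lambda_3$. Consider a sum of three vector labels, or a difference of two. Its first coordinate has absolute value below 16, and its second has absolute value below $12r$. It therefore maps to zero only if it is zero. Thus labels stay distinct and the zero-sum triples are unchanged. Third coordinates are $O(k)$, so the width is $O(rk)=O(k\log k)$. □

**Proof of Theorem 2:** If some constraint allows no pair, output a fixed no-instance. Otherwise apply Lemmas 3, 6 and 4, in that order. For RobustFAP, also apply Lemma 2. The failure bound is $O(k\log k)$. All numbers are polynomial in $k$ and $q$, so they can be written in unary. □

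## 4. Upper bounds for RobustFAP

Order the domains so that $w_1\le\dots\le w_n$. Both algorithms use the following form of the monotonicity lemma of [15, Lemma 3].

**Lemma 7.** *Some optimal placement $P$ has thresholds $1\le\theta_1\le\theta_2\le\dots\le n+1$ such that, for each $s\ge1$,*
$$\{i:P(i)\ge s\}=\{i\ge\theta_s: C_i\ge s\}.$$

*Proof.* Among optimal placements of exactly $N$ tasks, choose one maximizing $\sum_i iP(i)$. Suppose that $i<j$ and $P(j)<\min\{P(i),C_j\}$. Move tasks from $i$ to $j$ until $j$ holds this minimum.

A set $S$ gains tasks only if it contains $j$ but not $i$. It then holds at most what $S-j+i$ held before, and $S-j+i$ is no heavier than $S$. The loss does not increase, which contradicts the choice of $P$.

So no such pair exists. Let $\theta_s$ be the first index with $P(i)\ge s$, or $n+1$ if there is none. □

### 4.1 A faster approximation scheme

**Proof of Theorem 6:** Let $r=t+1$. Fix an integer $F$, and enumerate the at most $(n+1)^r$ choices of $\theta_1,\dots,\theta_r$. Each choice determines $b_i=\min\{P(i),r\}$ for every $i$. Consider the polytope of real vectors $x$ such that:

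- $x_i=b_i$ if $b_i<r$, and $r\le x_i\le C_i$ otherwise;
- $x(\mathcal F)\ge N$;
- $x(S)\le F$ for every affordable $S$.

Run the ellipsoid method [8]. At a point satisfying the first two conditions, use a knapsack FPTAS [10] to find an affordable $S$ that maximizes $x(S)$ within a factor $1+r^{-2}$. If $x(S)>F$, return this violated inequality. Otherwise stop and accept $x$. In polynomial time we either accept a point or correctly find the polytope empty.

Round an accepted point up. Capacities are respected, and only coordinates of size at least $r$ change. The resulting placement has loss at most
$$(1+r^{-1})(1+r^{-2})F\le\Big(1+\frac1{r-1}\Big)F\le(1+\varepsilon)F.$$
By Lemma 7, some choice is accepted whenever $F$ is at least the optimum. Binary search over $0\le F\le N$ therefore finds an accepted value no larger than the optimum. □

### 4.2 From placement to constraint satisfaction

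**Lemma 8.** *Let $\mathcal L$ be a finite family of affine functions on $\mathbb R^d$, all positive at $y^*$. There is a subfamily $\mathcal B$ of at most $d$ functions with the following property, for every $y$ and $\delta\ge0$. If $|\phi(y)/\phi(y^*)-1|\le\delta$ for all $\phi\in\mathcal B$, then $|\phi(y)/\phi(y^*)-1|\le d\delta$ for all $\phi\in\mathcal L$.*

*Proof.* Write $\phi(y)/\phi(y^*)-1=\langle a_\phi,y-y^*\rangle$. From the vectors $a_\phi$, choose a basis of their span with maximum volume. By Cramer's rule, every $a_\phi$ has coefficients in $[-1,1]$ in this basis. □

**Proof of Theorem 3:** Fill and remove all domains of weight above $W$, reducing $N$ accordingly. Every remaining domain is affordable, so we may cap its capacity at $F$. If now $N\le0$ or $N>C(\mathcal F)$, the answer is immediate.

Otherwise, by Lemma 7, it suffices to consider placements $P_\theta$ given by thresholds $\theta_1\le\dots\le\theta_F$, with $\theta_{F+1}=n+1$. Such a placement holds $\sum_sN_s(\theta_s)$ tasks, where $N_s(\theta)=|\{i\ge\theta:C_i\ge s\}|$.

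**Slots.** A *slot* is a pair $(s,m)$ with $1\le s\le F$ and $1\le m\le\lceil(F+1)/s\rceil$. Its *load* is $s$. There are $d_1=O(F\log F)$ slots. Let $y_{s,m}$ be the weight of the $m$th lightest domain holding exactly $s$ tasks, or $W+1$ if there is no such domain. This number depends only on $\theta_s$ and $\theta_{s+1}$.

Call a set of slots *large* if its total load lies in $[F+1,2F]$. Then $P_\theta$ has loss at most $F$ exactly when
$$y(S)-W>0\quad\text{for every large } S. \tag{6}$$
Indeed, a set violating (6) describes an affordable set of domains with more than $F$ tasks. Conversely, a minimal affordable set with more than $F$ tasks holds at most $2F$ tasks. It has at most $\lceil(F+1)/s\rceil$ domains holding $s$ tasks each. Replacing these by the lightest such domains gives a violation of (6).

Suppose that thresholds $\theta^*$ solve the instance, with slot weights $y^*$. We construct a small system of constraints that they satisfy and that implies (6).

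**Selecting few sets.** Apply Lemma 8 at $y^*$ to the functions in (6). We obtain a family $\mathcal S$ of at most $d_1$ large sets. These sets may be long, so we next split their sums into short pieces.

**Splitting the sums.** Take a complete binary tree of depth $H=\lfloor\log_2F\rfloor$. It has $\nu<2F$ nodes. Assign each slot of load $s$, independently and uniformly, to a node of depth $\lfloor\log_2(F/s)\rfloor$.

Slots at depth $h$ have load in $(F/2^{h+1},F/2^h]$, so a large set has at most $4\cdot2^h$ of them. The probability that a given node receives at least $\Delta$ slots of a given large set is at most $4^\Delta/\Delta!$. Fix $\Delta=O(\log F)$ with $2Fd_1\cdot4^\Delta/\Delta!<1$. By a union bound, some assignment gives every node at most $\Delta$ slots of each set in $\mathcal S$. Fix such an assignment.

A set in $\mathcal S$ then has load at most $Q_h=\Delta(H+1)F/2^h$ in any subtree rooted at depth $h$. For each node $v$ of depth $h$, introduce a variable $c_{v,a}$ for every $a\le Q_h$ that is the load of some set of slots in its subtree. Let $c^*_{v,a}$ be the minimum $y^*$-weight of such a set. The total number of variables $y$ and $c$ is
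$$d_2\le d_1+\sum_{h=0}^H2^h(Q_h+1)=O(F\log^3F).$$

Put $\eta=1/(2\nu)$. We define two kinds of *local functions*, using only variables that exist. For a node $v$ with children $v_0,v_1$, and a set $T$ of at most $\Delta$ slots assigned to $v$, take
$$y(T)+c_{v_0,a_0}+c_{v_1,a_1}-c_{v,a}+\eta,\qquad a=\mathrm{load}(T)+a_0+a_1 .$$
At a leaf, omit the terms for the children. At the root, also take
$$c_{\mathrm{root},a}-W-\tfrac12,\qquad F<a\le2F.$$
Every local function is at least $\eta$ at $(y^*,c^*)$. For the first kind this follows from the minimality of $c^*$. For the second it follows from (6) and integrality.

For $S\in\mathcal S$, the function $y(S)-W$ is identically a sum of local functions. At each node, let $T$ be the part of $S$ assigned there, and let $a,a_0,a_1$ be the loads of $S$ in the corresponding subtrees. Add the root function for the load of $S$. The variables $c$ cancel, and the $\nu$ copies of $\eta$ cancel $-\frac12$.

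**Selecting few local functions.** Apply Lemma 8 to the local functions at $(y^*,c^*)$, obtaining a family $\mathcal B$ of size at most $d_2$. Let $\delta=1/(2d_1d_2)$. For $\phi\in\mathcal B$, let $J_\phi$ be the interval of the form $[\eta(1+\delta)^e,\eta(1+\delta)^{e+1})$, with integer $e\ge0$, that contains $\phi(y^*,c^*)$.

Suppose that $\phi(y,c)\in J_\phi$ for all $\phi\in\mathcal B$. Relative to their values at $(y^*,c^*)$, these functions have error at most $\delta$. Hence every local function has relative error at most $1/(2d_1)$. All local functions are positive at $(y^*,c^*)$, so the same bound holds for their sums, including $y(S)-W$ for $S\in\mathcal S$. By the choice of $\mathcal S$, every function in (6) has relative error at most $\frac12$. Thus $y$ satisfies (6).

**The algorithm.** Enumerate the assignment of slots to nodes, the family $\mathcal B$, and the intervals $J_\phi$. The number of choices for the first two depends only on $F$. The values $\phi(y^*,c^*)$ are at most $F^{O(1)}W$, so each interval has $F^{O(1)}(1+\ln W)$ choices. Since $(1+\ln W)^d\le3\,d!\,W$, there are at most $f(F)W$ guesses for a computable $f$.

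For each guess, form a system in integer variables $\theta,y,c$, with $0\le c_{v,a}\le d_1(W+1)$. Require that:

- the thresholds are ordered and $\sum_sN_s(\theta_s)\ge N$;
- each $y_{s,m}$ has the value determined by $\theta_s$ and $\theta_{s+1}$;
- $\phi(y,c)\in J_\phi$ for each $\phi\in\mathcal B$.

With variables for partial sums, a condition on a sum of $m$ terms becomes $O(m)$ constraints on at most three variables each. Each of those becomes at most three binary constraints, using a new variable that ranges over the allowed tuples. The result is a 2-CSP with $O(d_1+d_2\Delta)=O(F\log^4F)$ constraints and alphabet size $|I|^{O(1)}$.

If the oracle reports a solution, find one by fixing variables one at a time. This only removes allowed pairs from existing constraints. Compute the loss of the resulting placement by the knapsack dynamic program, and accept if it is at most $F$.

This last check prevents false acceptance. On a yes-instance, the correct guess gives a satisfiable system, and every solution of that system passes the check. □

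## 5. Exponents and approximation schemes

We use two known results.

- **Compression** [14, Theorems 3.1 and 4.1]. For $k'\ge k\ge9$, a 2-CSP with $k'$ constraints and alphabet size $q$ has an equivalent instance with at most $k$ constraints and alphabet size $q^D$, where $D=O((k'/k)\log k)$. It can be computed in time $\mathrm{poly}(k')\,q^{O(D)}$.
- **Marx's theorem** ([17]; see [14, Theorem 1.4]). Under ETH, 2-CSP with $k$ constraints has no algorithm with running time $f(k)q^{o(k/\log k)}$ for a computable $f$.

The first gives
$$\alpha(k')=O\big((k'/k)\log k\big)\cdot\alpha(k). \tag{7}$$

**Proof of Theorem 4:** We may assume that $F$ is large. Choose $k=\Theta(F/\log F)$ so that Theorem 2 produces failure bounds at most $F$. Then $\alpha(k)=O(\beta(F))$, and (7) gives $\alpha(F)=O(\beta(F)\log^2F)$.

In the other direction, Theorem 3 gives $\beta(F)=O(\alpha(k'))$ for some $k'=\Theta(F\log^4F)$. Failure bounds below 2 are handled by enumerating thresholds. By (7), $\alpha(k')=O(\alpha(F)\log^5F)$. □

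**Proof of Theorem 5:** If $F<t$, then $(1+\varepsilon)F<F+1$. A $(1+\varepsilon)$-approximation therefore returns a placement of loss at most $F$ exactly when one exists. On unary instances this loss is computable in polynomial time. By Theorem 2, the algorithm decides 2-CSP with $k$ constraints when run with a suitable $t=\Theta(k\log k)$.

Part (a) follows because 3-coloring is a 2-CSP. Part (b) follows because finding a clique of size $s$, a W[1]-complete problem, is a 2-CSP with $\binom s2$ constraints. For (c), we get $\alpha(k)=O(b)$ for some $k=\Theta(t/\log t)$, and apply (7). For (d), note that $t/\log^2t=\Theta(k/\log k)$, and apply Marx's theorem. □

**Proof of Theorem 7:** Take a unary RobustFAP instance with $F<t$, and set $p_i=\gamma^{w_i}$, where $\gamma=2^{-2n-1}$. These probabilities have polynomial bit length.

Suppose that some placement has loss at most $F$. Every set holding more than $F$ of its tasks has weight at least $W+1$. A union bound gives $\pi^*\le2^n\gamma^{W+1}$, so $2^n\pi^*<\gamma^W$.

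A placement of loss at least $F+1$ loses more than $(1+\varepsilon)F$ tasks with probability at least $\gamma^W$. The algorithm must therefore return a placement of loss at most $F$ whenever one exists. The proof of Theorem 5 now applies. □

## 6. Conclusions and open problems

The $\Sigma_2$ upper bound for RobustFAP in [15] is tight. The exponent of its approximation scheme can be lowered to $1/\varepsilon+O(1)$, but there is no efficient PTAS unless FPT = W[1]. For exact placement on unary inputs, the optimal exponent is that of sparse 2-CSP, up to polylogarithmic factors.

Our converse reduction covers only the exact unary problem. We do not know whether $(1+\varepsilon)$-approximation, with arbitrary $F$ and binary weights, reduces to 2-CSP with a number of constraints nearly linear in $1/\varepsilon$. That would make Theorem 5(c) tight up to polylogarithmic factors.

Our hard instances separate loss $F$ from loss $F+1$. They leave open an efficient scheme with guarantee $(1+\varepsilon)\mathrm{OPT}+O(1)$. Finally, Theorem 7 concerns relative error, and gives no lower bound for the additive guarantee that [15] achieves for ProbFAP.
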